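# A Short Analysis of the Kernel Spatial Scan Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Matheny, and Phillips (2019) introduced the kernel spatial scan statistic (KSSS), with algorithms that approximate it in time independent of the size and spread of the data. Their analysis differentiates a maximized log-likelihood, and has to control both the motion of the optimal rates and the singularity of the logarithm. We give a short, complete proof of their guarantee that never differentiates the optimum. It rests on one observation: the Bernoulli model is closed under additive smoothing. We obtain their stated sample size and runtime. We also show that their adaptive grid can be dropped, since pruning alone achieves the bound.

## 1 Introduction

We give a simpler proof that the *kernel spatial scan statistic* can be approximated in time that depends only on the error and the failure probability.

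The input is a set $B\subset\mathbb R^2$ with labels $m(x)\in\{0,1\}$. Kulldorff's scan statistic [8] looks for a disk in which the label 1 is unusually frequent. The KSSS [6] replaces the disk by a Gaussian $K_c(x)=\exp(-\|x-c\|^2/r^2)$ of given bandwidth $r$. Each center $c$ is scored by a normalized log-likelihood ratio $\Phi(K_c)$, maximized over a rate $p$ at the center and a background rate $q$.

The main result of [6], Lemma 3.4 there, concerns two algorithms, KernelAdaptive and KernelFast. From $O(\frac1{\varepsilon^2}\log\frac1{\varepsilon\delta})$ samples, they find with probability $1-\delta$ a center whose score is within $\varepsilon$ of the best. They take time $O(\frac{s_\varepsilon}{\varepsilon^4}\log^3\frac1{\varepsilon\delta})$ with $s_\varepsilon$ gradient steps per center, and $O(\frac1{\varepsilon^7}\log^4\frac1{\varepsilon\delta})$ in the worst case. Theorem 4 below contains this statement.

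**Related work on the KSSS and log-loss.** The only earlier proof we know is the original one, built on eight appendix lemmas. It extracts identities from the stationarity of the optimal rates, differentiates these implicitly, and then treats truncation, center shifts, bandwidth, and sampling separately. Two steps are incomplete. First, the optimal rates need not be stationary: for a 1-label with $K=\frac12$ and a 0-label with $K=\frac14$ they are $(1,0)$, where the derivative in $p$ is positive. Second, the removal of $|B|$ from the sample size is only sketched, and leaves an extra factor $\log^2\frac1\varepsilon$.

The tools we use have precedents. Additive smoothing is classical. It was applied to log-loss by Foster et al. [5], and in exactly our form by Wu et al. [10], who use it to turn a sup-norm approximation into a likelihood bound. Joshi et al. [7] showed that a sample preserving the level sets of a kernel preserves its averages. Integrating relative deviation bounds over level sets is Vapnik's method for unbounded losses [9]; see Cortes, Greenberg, and Mohri [2]. The algorithms, including pruning, the adaptive grid, and the count of its size, come from [6].

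**Contributions.** Smoothing a KSSS model gives another model with the *same kernel*. This is Lemma 1, and it does three jobs.

- It makes $\Phi$ 2-Lipschitz in the kernel, which covers truncation, center shifts, and bandwidth at once.
- It removes the singularity from the optimization over $p,q$.
- It shows that an optimal model gives small likelihood to few points, so the sampling bound becomes a single integral.

Double counting then gives the runtime on a plain uniform grid. To cover the adaptive algorithms as well, we need only one more pointwise inequality, Lemma 5. No result of [6] is used. The outside inputs are standard VC bounds for counting points in ranges and the convergence rate of projected gradient descent, both stated where needed.

## 2 Derivation of the Smoothing Inequality

A data set $X$ is a finite nonempty multiset of labeled points. Write $\mathsf E_X$ for the average over $X$, and $X(R)$ for the fraction of $X$ in $R$. A *kernel* is any function $K:\mathbb R^2\to[0,1]$.

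### 2.1 Bernoulli

The rates $(p,q)$ range over a set $\Theta$. This may be either $[0,1]^2$ or, for the one-sided test, $\{0\le q\le p\le1\}$. With $g=q+(p-q)K$, the likelihood of the label at $x$ is

$$
h_{p,q,K}(x)=\begin{cases}g(x)&\text{if }m(x)=1,\\ 1-g(x)&\text{if }m(x)=0.\end{cases}
$$

Normalizing by the number of points, as in the analysis in [6], define

$$
\ell_X(K)=\max_{(p,q)\in\Theta}\mathsf E_X\log h_{p,q,K},\qquad \Phi_X(K)=\ell_X(K)-\ell_X(0).
$$

The maximum exists by compactness and is finite, since $p=q=\frac12$ is allowed. The term $\ell_X(0)$ is the null log-likelihood, attained at $q=\mathsf E_Xm$. Taking $p=q$ shows that $\Phi_X\ge0$.

**Lemma 1.** *For all $X$, $K$, $(p,q)\in\Theta$, and $u\ge0$,*
$$\mathsf E_X\log(h_{p,q,K}+u)\le\ell_X(K)+2u.$$

*Proof.* Put $p'=\frac{p+u}{1+2u}$ and $q'=\frac{q+u}{1+2u}$. Then $(p',q')\in\Theta$, and for either label
$$h_{p,q,K}+u=(1+2u)\,h_{p',q',K}.$$
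Take logarithms, average, and use $\log(1+2u)\le2u$. ∎

**Corollary 2.**

*(a) If $|K-K'|\le u$ on $X$, then $|\Phi_X(K)-\Phi_X(K')|\le2u$.*

*(b) If $h=h_{p,q,K}$ attains $\ell_X(K)$, then $X(h\le u)\le3u$ for all $u>0$.*

*Proof.* (a) We have $h_{p,q,K'}\le h_{p,q,K}+u$ on $X$, so $\ell_X(K')\le\ell_X(K)+2u$. Now exchange $K$ and $K'$.

(b) Subtracting $\mathsf E_X\log h=\ell_X(K)$ in Lemma 1 gives $\mathsf E_X\log(1+u/h)\le2u$. Every term of this average is nonnegative, and those with $h\le u$ are at least $\log2>\frac23$. ∎

The function $e^{-z^2}$ is $\sqrt{2/e}$-Lipschitz. So part (a) recovers the center bound of [6], with the same constant:

$$
|\Phi_X(K_c)-\Phi_X(K_{c'})|\le\sqrt{8/e}\;\|c-c'\|/r. \tag{1}
$$

### 2.2 Gaussian

The approximation guarantee concerns only the Bernoulli model. For completeness, the separate closed form for real values $m(x)$ with Gaussian noise [6, Theorem 2.2] is ordinary least squares. The best fit $\hat g=\hat pK+\hat q(1-K)$ is the orthogonal projection of $m\in\mathbb R^B$ onto the span of $K$ and $1-K$. Thus $\langle m-\hat g,K\rangle=\langle m-\hat g,1-K\rangle=0$, and for nonconstant $K$, Cramer's rule gives the rates stated there. The log-likelihood ratio is $(\|m-\mathsf E_Bm\|^2-\|m-\hat g\|^2)/(2\sigma^2)$. The display in [6] omits a factor $-1/(2\sigma^2)$.

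## 3 Computing the Approximate KSSS

Fix $\varepsilon,\delta\in(0,\frac12]$ and put $\eta=\varepsilon/60$. We first scan an arbitrary data set $A$ of size $t$, and then take $A$ to be a sample of $B$. Arithmetic, floor, $\exp$, $\log$, and drawing a point of $B$ have unit cost.

### 3.1 Evaluating One Kernel

To estimate $\Phi_A(K)$, we maximize over $\Theta$ the smoothed objective

$$F(p,q)=\mathsf E_A\log(h_{p,q,K}+\eta)-\ell_A(0).$$

By Lemma 1, $\Phi_A(K)\le\max F\le\Phi_A(K)+2\eta$. The Hessian of $-F$ is $\mathsf E_A[ww^{\mathsf T}/(h_{p,q,K}+\eta)^2]$, where $w=(K,1-K)^{\mathsf T}$ has norm at most 1. So $-F$ is convex and its gradient is $\eta^{-2}$-Lipschitz.

Let $f$ be convex with $\beta$-Lipschitz gradient on a compact convex set of diameter $D$. The $s$th iterate of projected gradient descent with step $1/\beta$ has error at most $(3\beta D^2+\max f-\min f)/s$ [1, Theorem 3.7]. Here $D^2=2$, and $F$ varies by at most $\log(1+1/\eta)\le\eta^{-2}$. Hence $\lceil7/\eta^3\rceil$ iterations find $\max F$ within $\eta$, and so find $\Phi_A(K)$ within $2\eta$.

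From now on, $s_\varepsilon\ge1$ is the iteration count of any gradient routine that finds $\Phi_A(K)$ within $2\eta$. We have shown that $s_\varepsilon=O(\varepsilon^{-3})$ always suffices. An iteration only needs to visit the points where $K\ne0$, because the rest enter through their two label counts.

### 3.2 Gridding and Pruning

Fix $\rho\ge\sqrt{\log(1/\eta)}$, and partition the plane into half-open square cells of side $\rho r$. For a cell $\gamma$, let $S_\gamma$ be the $3\times3$ block of cells around it, and put $\mu_\gamma=A(S_\gamma)$. Call $\gamma$ *active* if $\mu_\gamma>0$. Every point lies in nine blocks, so

$$\sum_\gamma\mu_\gamma=9, \tag{2}$$

and at most $9t$ cells are active. Sorting the $9t$ point–block pairs lists the active cells and the points in their blocks in $O(t\log t)$ time.

For $c\in\gamma$, the *pruned kernel* is $K'_c=K_c\mathbf 1_{S_\gamma}$. Outside $S_\gamma$ we have $K_c\le e^{-\rho^2}\le\eta$. So Corollary 2(a) gives

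$$|\Phi_A(K_c)-\Phi_A(K'_c)|\le2\eta. \tag{3}$$

The three algorithms share one description.

> **Scan.** Cut each active cell $\gamma$ into $k_\gamma\times k_\gamma$ equal squares, and call their midpoints *candidates*. Evaluate the kernel of each candidate as in Section 3.1. Return the largest estimate $\hat v$ and its candidate $\hat c$.

| Algorithm | $k_\gamma$ | Kernel evaluated |
|---|---|---|
| KernelPrune | $\lceil\rho/\eta\rceil$ | $K'_c$ |
| KernelAdaptive | $\lceil\rho^2\mu_\gamma/\eta\rceil$ | $K_c$ |
| KernelFast | $\lceil\rho^2\mu_\gamma/\eta\rceil$ | $K'_c$ |

Up to constants, rounding, and the skipping of inactive cells, these are the grids of [6], which takes $\rho=2\sqrt{\log(t/\eta)}$.

We claim that every $c\in\mathbb R^2$ has a candidate $c'$ with

$$\Phi_A(K_c)\le\Phi_A(K_{c'})+12\eta. \tag{4}$$

If the cell $\gamma$ of $c$ is inactive, then $K'_c$ vanishes on $A$. So $\Phi_A(K_c)\le2\eta$ by (3), and any candidate will do. Otherwise let $c'$ be the nearest candidate in $\gamma$, so that $\|c-c'\|\le\rho r/(\sqrt2k_\gamma)$. We finish the proof of (4), and count the work, for each grid.

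**Uniform gridding.** Here $\|c-c'\|\le\eta r$, so (4) follows from (1). An iteration at a candidate in $\gamma$ costs $O(t\mu_\gamma)$. By (2), the total work is

$$O\Big(s_\varepsilon\sum_\gamma\lceil\rho/\eta\rceil^2\,t\mu_\gamma\Big)=O(s_\varepsilon t\rho^2/\eta^2).$$

**Adaptive gridding.** Every $x\in S_\gamma$ is within $2\sqrt2\rho r$ of both $c$ and $c'$. Therefore

$$
|\log K_c(x)-\log K_{c'}(x)|\le\frac{\|c-c'\|\,(\|x-c\|+\|x-c'\|)}{r^2}\le\frac{4\rho^2}{k_\gamma}\le\frac{4\eta}{\mu_\gamma}.
$$

Lemma 5 turns this into $|\Phi_A(K'_c)-\Phi_A(K'_{c'})|\le8\eta$, and two uses of (3) give (4). By (2) and $\mu_\gamma\le1$, the number of candidates is

$$
\sum_{\gamma\text{ active}}k_\gamma^2\le\sum_{\gamma\text{ active}}\Big(2+\frac{2\rho^4\mu_\gamma^2}{\eta^2}\Big)\le18t+\frac{18\rho^4}{\eta^2}.
$$

Each costs $O(s_\varepsilon t)$, with or without pruning.

In all three algorithms, Section 3.1 and (3) show that the estimate at a candidate $c'$ is within $4\eta$ of $\Phi_A(K_{c'})$. Together with (4), this proves the following.

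**Lemma 3.** *Each algorithm returns $\hat c$ and $\hat v$ with*
$$|\hat v-\Phi_A(K_{\hat c})|\le4\eta\qquad\text{and}\qquad\sup_c\Phi_A(K_c)\le\hat v+16\eta.$$
*After $O(t\log t)$ preprocessing, KernelPrune takes time $O(s_\varepsilon t\rho^2/\eta^2)$, and the other two take time $O(s_\varepsilon t(t+\rho^4/\eta^2))$.*

### 3.3 Sampling

Let $A$ consist of $t=\lceil C\eta^{-2}\log\frac1{\eta\delta}\rceil$ independent uniform draws from $B$, where $C$ is the absolute constant of Lemma 6. Take any $\rho$ with $\log\frac1\eta\le\rho^2=O(\log\frac1{\varepsilon\delta})$. The choice in [6] qualifies.

**Theorem 4.** *Let $\Phi^*=\sup_{c\in\mathbb R^2}\Phi_B(K_c)$. On this sample, of size $O(\frac1{\varepsilon^2}\log\frac1{\varepsilon\delta})$, with probability at least $1-\delta$ each of the three algorithms returns $\hat c$ and $\hat v$ such that $\Phi^*$, $\Phi_B(K_{\hat c})$, and $\hat v$ are within $\varepsilon$ of one another.*

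- *KernelAdaptive and KernelFast take time $O(\frac{s_\varepsilon}{\varepsilon^4}\log^3\frac1{\varepsilon\delta})$, and $O(\frac1{\varepsilon^7}\log^3\frac1{\varepsilon\delta})$ in the worst case.*
- *KernelPrune takes time $O(\frac{s_\varepsilon}{\varepsilon^4}\log^2\frac1{\varepsilon\delta})$, and $O(\frac1{\varepsilon^7}\log^2\frac1{\varepsilon\delta})$ in the worst case.*

*Proof.* By Lemma 6, with probability at least $1-\delta$ we have $|\Phi_A(K_c)-\Phi_B(K_c)|\le20\eta$ for all $c$. Lemma 3 then gives
$$|\hat v-\Phi_B(K_{\hat c})|\le24\eta\qquad\text{and}\qquad\Phi_B(K_{\hat c})\le\Phi^*\le\hat v+36\eta.$$
So all three numbers lie in $[\hat v-24\eta,\hat v+36\eta]$, an interval of length $\varepsilon$. For the runtimes, substitute $t$ and $\rho$ into Lemma 3, and use $s_\varepsilon=O(\varepsilon^{-3})$ for the worst case. ∎

### 3.4 Multiple Bandwidths

Write $K_{c,r}$ to show the bandwidth, and put $z=\|x-c\|^2/r^2$. The derivative of $K_{c,r}(x)$ with respect to $\log r$ is $2ze^{-z}\in[0,2/e]$. So Corollary 2(a) gives

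$$|\Phi_X(K_{c,r})-\Phi_X(K_{c,r'})|\le\tfrac4e\,|\log(r/r')|,$$

again with the constant of [6]. Thus $O(1+\frac1\varepsilon\log\frac{R_{\max}}{R_{\min}})$ geometrically spaced bandwidths cover $[R_{\min},R_{\max}]$ with additional error $\varepsilon$. By Lemma 6, one sample of unchanged size serves all of them.

## 4 Conclusion

The structural bounds for the Bernoulli KSSS all come from comparing given rates with explicit competitors. Moving both rates toward $\frac12$ controls pruning, uniform gridding, optimization, and sampling, and this is enough for a runtime independent of the data. Moving $p$ toward $q$ handles the adaptive grid. Neither comparison needs the optimum to be interior.

## A Two Bounds for the Bernoulli KSSS

### A.1 Local Spatial Approximation

The next lemma replaces the density-dependent shift bound of [6, Lemma A.5]. Only the adaptive grid needs it.

**Lemma 5.** *Let the kernels $K,K'$ vanish outside a set $S$ and be positive on $S$, with $|\log K-\log K'|\le a$ there. Then $|\Phi_X(K)-\Phi_X(K')|\le2a\,X(S)$.*

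*Proof.* Let $(p,q)$ attain $\ell_X(K)$, and put $p'=q+e^{-a}(p-q)$. Then $(p',q)\in\Theta$. Outside $S$ we have $h_{p',q,K'}=h_{p,q,K}$. At $x\in S$, the number $\theta=e^{-a}K'(x)/K(x)$ lies in $[e^{-2a},1]$, and

$$h_{p',q,K'}(x)=\theta\,h_{p,q,K}(x)+(1-\theta)\,h_{p,q,0}(x)\ge e^{-2a}h_{p,q,K}(x).$$

Hence $\ell_X(K')\ge\ell_X(K)-2aX(S)$. Now exchange $K$ and $K'$. ∎

### A.2 Sampling Bounds

We use two standard facts about range spaces.

**(i)** If $V$ is a $\nu$-dimensional vector space of real functions, then the sets $\{f\le0\}$, $f\in V$, have VC-dimension at most $\nu$ ([4]; [3, Theorem 13.9]).

**(ii)** Let $\mathcal R$ have VC-dimension at most $\nu$, and let $A$ consist of $t\ge\nu$ independent uniform draws from $B$. With probability at least $1-8(2et/\nu)^\nu e^{-t\eta^2/4}$, every $R\in\mathcal R$ satisfies

$$|A(R)-B(R)|\le\eta\sqrt{\max\{A(R),B(R)\}}.$$

This is the Vapnik–Chervonenkis relative deviation inequality; see [2, Section 3, with $\alpha=2$] for the two-sided form. Factoring the left side as a difference of squares gives

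$$\big|\sqrt{A(R)}-\sqrt{B(R)}\big|\le\eta. \tag{5}$$

**Lemma 6.** *There is an absolute constant $C$ such that, if $A$ consists of $t\ge C\eta^{-2}\log\frac1{\eta\delta}$ independent uniform draws from $B$, then with probability at least $1-\delta$,*
$$|\Phi_A(K_{c,r})-\Phi_B(K_{c,r})|\le20\eta\qquad\text{for all }c\in\mathbb R^2\text{ and }r>0.$$

*Proof.* Let $\mathcal R$ consist of the sets $\{(x,m):mf_1(x)+(1-m)f_0(x)\le0\}$, where $f_0,f_1\in\operatorname{span}\{1,x_1,x_2,\|x\|^2\}$. By (i), its VC-dimension is at most 8. By (ii), for large enough $C$, inequality (5) holds throughout $\mathcal R$ with probability at least $1-\delta$. Assume that it does.

Let $K$ be a Gaussian kernel or $0$, and let $h$ attain $\ell_B(K)$. For each label, $h$ is an affine function of $K$. So the condition $h\le u$ is either trivial or a one-sided bound on $\|x-c\|^2$, and therefore $\{h\le u\}\in\mathcal R$. Since $B(h\le u)\le3u$ by Corollary 2(b), inequality (5) gives

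$$A(h\le u)-B(h\le u)\le2\eta\sqrt{3u}+\eta^2.$$

Now use the identity $\log(h+\eta)=\log(1+\eta)-\int_0^1\frac{\mathbf 1[h\le u]}{u+\eta}\,du$ to get

$$
\begin{aligned}
\mathsf E_B\log(h+\eta)-\mathsf E_A\log(h+\eta)
&=\int_0^1\frac{A(h\le u)-B(h\le u)}{u+\eta}\,du\\
&\le\int_0^1\Big(\frac{2\sqrt3\,\eta}{\sqrt u}+\eta\Big)du=(4\sqrt3+1)\eta<8\eta.
\end{aligned}
$$

Applying Lemma 1 to $A$, we conclude that

$$\ell_B(K)\le\mathsf E_B\log(h+\eta)\le\mathsf E_A\log(h+\eta)+8\eta\le\ell_A(K)+10\eta.$$

Inequality (5) is symmetric in $A$ and $B$, so the same argument gives $\ell_A(K)\le\ell_B(K)+10\eta$. Using these bounds for $K=K_{c,r}$ and for $K=0$ proves the lemma. ∎
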